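# The Minimax Alternating Regret of Online Convex Optimization over a Polytope Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Hait, Li, Luo and Zhang (2025) show that $\tilde{\mathcal O}(d^{2/3}T^{1/3})$ alternating regret is achievable for bounded convex losses on any $d$-dimensional domain. Later work improves this to $\mathcal O(d\log T)$, with a matching lower bound on products of disks. For polytopes, including the simplex and even the interval, the known bounds leave every rate between a constant and $\log T$ possible.

We show that for convex losses with values in $[-1,1]$, the minimax alternating regret of every $d$-dimensional polytope is
$$(2d+o(1))\log^*T,$$
where $\log^*$ is the iterated logarithm. The lower bound uses only linear and hinge losses. It also shows that no compact convex set other than a point admits constant alternating regret. The upper bound is information-theoretic. It rests on the fact that a posterior distribution can jump far above its previous mean only about $\log^*T$ times.

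## 1 Introduction

In Online Convex Optimization (OCO), a learner picks a point $x_t$ from a convex set $\mathcal X$ in each of $T$ rounds and is then shown a convex loss $f_t$. *Alternating regret* charges each loss twice: at $x_t$, and at the next decision $x_{t+1}$, which may depend on $f_t$. This quantity controls how fast two players who move in turn approach an equilibrium (Wibisono et al., 2022; Cevher et al., 2023).

Hait et al. (2025) prove that continuous Hedge has alternating regret $\tilde{\mathcal O}(d^{2/3}T^{1/3})$, assuming only that the losses are convex and bounded. They ask for the minimax rate, and note that the choice between $\Theta(1)$ and $\Theta(\log T)$ was unsettled even for linear losses on an interval.

Tao and Zheng (2026) and Zhang (2026) settle two parts of this question. For linear losses on a polytope, the rate does not grow with $T$. For convex losses on the worst $d$-dimensional domain, it is $\Theta(d\log(1+T/d))$. Their convex lower bounds use the curved boundary of a disk. For convex losses on a fixed polytope, such as a set of mixed strategies, the best upper bound we know of is still $\mathcal O(d\log T)$, and we know of no lower bound that grows with $T$.

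**Contributions.** We determine the rate for every polytope, including its leading constant.

- In Section 3, we show that a $d$-dimensional polytope with $n$ vertices admits alternating regret $(2d+\varepsilon)\log^*T+C_{d,\varepsilon}\log n$. This gives alternating dynamics with equilibrium error $\mathcal O(\log^*T/T)$ for bounded convex two-player games on polytopes. The proof shows that a learner exists, but does not give an efficient one.
- In Section 4, we show that every learner suffers $2d\log^*T-\mathcal O_{\mathcal X}(1)$ on every $d$-dimensional polytope. On every compact convex set with more than one point, every learner suffers $2\log^*T-12$. So the guarantee of Hait et al. cannot be made independent of $T$ on any such domain.

In particular, on an interval the rate for convex losses is neither $\Theta(1)$ nor $\Theta(\log T)$.

**Related Work.** Cevher et al. (2023) began the study of adversarial alternating regret, for linear losses. The closest results to ours are those of Tao and Zheng (2026) and Zhang (2026), and we borrow two ideas from them. Both papers correct the played distribution using the previous loss, so that a variance term telescopes. Lemma 6 is a multiscale Bayesian version of this correction. Like the disk lower bound of Tao and Zheng, our lower bound uses nonnegative losses and discards the second charge.

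Bounding minimax regret through a Bayesian problem follows Abernethy et al. (2009) and Bubeck et al. (2015). Charging regret to information gain follows Russo and Van Roy (2016). For chaining in online learning, see Cesa-Bianchi et al. (2017).

## 2 Preliminaries

**General Notations.** Logarithms are natural unless a base is shown. We write $\log^*z$ for the number of times $\log$ must be applied to $z$ to reach a value at most $1$, and $z_+=\max\{z,0\}$. For a distribution $\pi$ on a finite set, $\pi(\psi)$ is the mean of a function $\psi$, and $\pi_Q$ is $\pi$ conditioned on a set $Q$. Lipschitz constants refer to $\|\cdot\|_\infty$. The *level-$k$ cubes* are the $2^{km}$ dyadic cubes of side $2^{-k}$ that partition $[0,1]^m$.

### 2.1 Minimax Alternating Regret

The learner chooses $x_t\in\mathcal X$ as a function of $f_1,\dots,f_{t-1}$, for $t=1,\dots,T+1$. Each $f_t:\mathcal X\to[-1,1]$ is convex, and no Lipschitz bound is assumed. Define
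$$\mathrm{Reg}_{\rm Alt}=\sup_{u\in\mathcal X}\sum_{t=1}^T\big(f_t(x_t)+f_t(x_{t+1})-2f_t(u)\big),$$
and let $\mathcal R_T(\mathcal X)$ be its infimum over learners of its supremum over loss sequences.

By Jensen's inequality, a randomized learner does no better than the deterministic learner that plays its mean. Our lower bounds therefore also hold for randomized learners against oblivious adversaries.

**In all proofs, losses take values in $[0,1]$.** The map $f\mapsto2f-1$ then doubles the regret. We set $f_0=f_{T+1}=0$, and repeatedly use
$$f((1-\delta)x+\delta x')\le f(x)+\delta\qquad(x,x'\in\mathcal X,\ \delta\in[0,1]).\tag{1}$$

### 2.2 Posterior Sequences

Let $U$ be a random element of a finite set $\mathcal U$, defined on a finite probability space with a filtration $(\mathcal F_t)$. We call the conditional laws $\pi_t$ of $U$ given $\mathcal F_t$ a *posterior sequence*.

A nonnegative function $D(\pi,\pi')$ has *budget* $b$ if $\sum_t\mathbb E D(\pi_{t-1},\pi_t)\le b$ for every posterior sequence on $\mathcal U$, of any length. Appendix A proves the following standard facts.

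**Lemma 1.**

1. For a partition of $\mathcal U$ into at most $k$ cells, $H^2=\sum_Q(\sqrt{\pi'(Q)}-\sqrt{\pi(Q)})^2$ has budget $\log k$. For $\lambda>1$, $\sum_Q(\pi(Q)-\lambda\pi'(Q))_+$ has budget $(1-\lambda^{-1/2})^{-2}\log k$. For any disjoint sets, $\sum_Q(\pi'(Q)-\pi(Q))^2$ has budget $1$.
2. If $D$ has budget $b$ on $Q\subseteq\mathcal U$, then $\sum_t\mathbb E[\pi_t(Q)D(\pi_{t-1,Q},\pi_{t,Q})]\le b\,\mathbb P(U\in Q)$. If also $D\le1$, the terms with $\pi_t(Q)<\gamma$ contribute at most $\gamma(1+b)$.
3. If $D\le1$ has budget $b$ and $S\subseteq\mathcal U$, then $\sum_t\mathbb E[\mathbf 1\{\pi_t(S)\ge\alpha\}D(\pi_{t-1},\pi_t)]\le(1+b)\mathbb P(U\in S)/\alpha$.

## 3 $\mathcal O(\log^*T)$ Alternating Regret for Polytopes

**Theorem 2.** For every $d\ge1$ and $\varepsilon>0$ there is a constant $C_{d,\varepsilon}$ such that, for every $d$-dimensional polytope $\mathcal X$ with $n$ vertices and every $T\ge1$,
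$$\mathcal R_T(\mathcal X)\le(2d+\varepsilon)\log^*T+C_{d,\varepsilon}\log n.$$

The term $\log n$ is needed. For $T\ge5$, a regular $T$-gon inscribed in the unit disk contains the disk of radius $1-1/T$. By (1), it inherits the $\Omega(\log T)$ lower bound for the disk of Tao and Zheng (2026) and Zhang (2026).

Theorems 1 and 2 of Hait et al. (2025) turn alternating regret $R$ for both players into equilibrium error $\mathcal O((R+1)/T)$. Hence:

**Corollary 3.** Fix two polytopes, and consider two-player games on them in which each loss lies in $[-1,1]$ and is convex in that player's own action. There are alternating dynamics that produce an $\mathcal O(\log^*T/T)$-coarse correlated equilibrium in $T\ge2$ rounds. In zero-sum games, the average strategies form a Nash equilibrium with the same order of error.

We prove Theorem 2 by passing to a Bayesian problem and splitting each loss into a Lipschitz part and a nonnegative remainder. The Lipschitz parts cost a constant in total. The learner can pay each remainder once while the comparator pays it twice, and we show that this costs about $\log^*T$ per dimension.

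### 3.1 Reduction and the Lipschitz Part

The problem is affine invariant. By John's theorem, we may assume that $\mathcal X\subseteq[0,1]^d$ contains an $\ell_\infty$-ball with center $c$ and radius $r_0=1/(2d^{3/2})$. Put $L=2/r_0$ and $N=(d+1)T$. Let $\mathcal U$ be the set of convex combinations of at most $d+1$ vertices whose weights are multiples of $1/N$.

A *prior* is a finitely supported joint law of a point $U\in\mathcal U$ and losses $f_1,\dots,f_T$, each a maximum of finitely many affine functions. It defines a posterior sequence through $\mathcal F_t=\sigma(f_1,\dots,f_t)$.

**Lemma 4.** Suppose that for every prior, some learner that knows the prior has expected alternating regret at most $b$ against $U$. Then some deterministic learner has $\mathrm{Reg}_{\rm Alt}\le b+8$ on every loss sequence.

The proof is in Appendix B.1. Now fix a prior, and define
$$p_t(x)=\min_{x'\in\mathcal X}\big(f_t(x')+L\|x-x'\|_\infty\big),\qquad q_t=f_t-p_t.$$
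The function $p_t$ is convex and $L$-Lipschitz, and $0\le p_t\le f_t$. The next lemma removes the second payment of $q_t$.

**Lemma 5.** Given $x\in\mathcal X$ and $f_{t-1}$, there is $\hat x\in\mathcal X$ such that, for every $f_t$,
$$f_{t-1}(\hat x)+f_t(\hat x)\le p_{t-1}(x)+f_t(x).$$

*Proof.* Let $x'$ attain the minimum defining $p_{t-1}(x)$, and put $\delta=\|x-x'\|_\infty/r_0\le1/2$. If $\delta=0$, take $\hat x=x$. Otherwise take $\hat x=(1-\delta)x'+\delta c$. This point also equals $(1-\delta)x+\delta c'$, where $c'=c+(1-\delta)(x'-x)/\delta\in\mathcal X$. By (1), the left side is at most $f_{t-1}(x')+2\delta+f_t(x)$, which is the right side. ∎

Appendix B.2 shows that a small reweighting of the posterior handles the Lipschitz parts.

**Lemma 6.** For every $\kappa\in(0,1]$ there are $\mathcal F_{t-1}$-measurable distributions $\mu_t$ with $(1-\kappa)\pi_{t-1}\le\mu_t\le(1+\kappa)\pi_{t-1}$ and
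$$\mathbb E\sum_{t=1}^{T+1}\mu_t(p_{t-1}+p_t)-2\,\mathbb E\sum_{t=1}^Tp_t(U)\le\mathcal O(Ld/\kappa).$$

### 3.2 Jumps of the Posterior

The iterated logarithm comes from the next lemma. For $W:\mathcal U\to[0,1]$, define
$$J^W_{\beta,\Lambda}(\pi,\pi')=\pi'(S)\,\mathbf 1\{\pi'(S)\ge\beta\},\qquad S=\{W>\Lambda\pi(W)\}.$$

**Lemma 7.** For all $\beta,\varepsilon\in(0,1]$ there is $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$, $N\ge1$, and $W$ takes values in $\{0\}\cup[1/N,1]$, then $J^W_{\beta,\Lambda}$ has budget $(1+\varepsilon)\log^*(\Lambda N)$.

*Proof.* Write $W$ for $W(U)$, and let $y_t=\mathbb E[W\mid\mathcal F_t]$. Assume $\beta\Lambda\ge e^{16}$. Call $t$ a *jump* if $\mathbb P(W>\Lambda y_{t-1}\mid\mathcal F_t)\ge\beta$, and call a jump *counted* if $W>\Lambda y_{t-1}$. The sum to be bounded is the expected number $A$ of counted jumps. The expected number of all jumps is at most $A/\beta$.

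Put $\theta_t=\max\{y_{t-1},1/(\Lambda N)\}$ and $R_t=y_t/\theta_t$. The inequality $W>\Lambda y_{t-1}$ implies $W\ge\Lambda\theta_t$. Hence $\beta\Lambda\le R_t\le\Lambda N$ at every jump. Call a jump $t$ *bad* if either of the following holds:

- (a) $W\ge\Lambda\theta_t$, and $y_s<\theta_t$ for some $s\ge t$;
- (b) for some $s>t$, both $y_{s-1}\ge\theta_t$ and $y_s\ge(\log R_t)^2y_{s-1}$.

Given $\mathcal F_t$, event (a) has probability at most $1/\Lambda$, by Markov's inequality at the first such $s$.

For (b), let $\xi_s=(y_s-y_{s-1})/(\theta_t+y_{s-1})$ for $s>t$. These are martingale differences, and $\log(1+\xi_s)$ is the increment of the nonnegative process $\log(1+y_s/\theta_t)$. Therefore
$$\mathbb E\Big[\sum_{s>t}\big(\xi_s-\log(1+\xi_s)\big)\,\Big|\,\mathcal F_t\Big]\le\log(1+R_t)\le2\log R_t.$$
Every summand is nonnegative. On (b), some $\xi_s$ is at least $((\log R_t)^2-1)/2$, and its summand is at least $(\log R_t)^2/4$. So (b) has conditional probability at most $8/\log R_t$. The expected number of bad jumps is thus at most $\delta A/\beta$, where $\delta=1/\Lambda+8/\log(\beta\Lambda)$.

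Suppose $t$ is counted and not bad. Then $y_s\ge\theta_t$ for all $s\ge t$, so every later jump $s$ has $R_s\le y_s/y_{s-1}<(\log R_t)^2$. Since $\log R_t\ge16$, this gives $R_s^{1/4}\le\log(R_t^{1/4})$. At jumps, $R_t^{1/4}$ lies in $(1,\Lambda N]$. Hence at most $\log^*(\Lambda N)$ counted jumps are not bad, and
$$A\le\log^*(\Lambda N)+\delta A/\beta.$$
The lemma follows because $\delta\to0$ as $\Lambda\to\infty$. ∎

To pass to several dimensions, fix $L\ge1$, $\lambda>1$, and maps
$$V:\mathcal U\to[0,1]^m,\qquad W_i:\mathcal U\to\{0\}\cup[1/N_i,1]\quad(i=1,\dots,r).$$
A *test* is a pair $(g,a)$, where $a\in\mathbb R^r_+$, $g\le1$, and $|g(u)-g(u')|\le L\|V(u)-V(u')\|_\infty$. There is no bound on $a$. Write $\varphi=g-\langle a,W\rangle$ and $\chi(z)=\max\{z,z/2\}$, and define the *deficit*
$$\mathrm{Def}(\pi,\pi')=\sup_{(g,a)}\big[\pi(\chi(\varphi))-\lambda\pi'(\varphi_+)\big]_+\in[0,1].$$

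**Lemma 8.** Let $\mathcal L=\sum_i\log^*N_i$. For every $\varepsilon>0$, the deficit has budget $(\lambda+\varepsilon)\mathcal L+C$, where $C$ depends only on $m,r,L,\lambda,\varepsilon$.

The proof, in Appendix B.3, is an induction on $r$. On a cell where $g$ is nearly constant, each term $a_iW_i$ is mostly negligible, or produces a jump, or is comparable to $g$ with substantial probability. The last case occurs for a bounded expected number of scales, and at each such scale we absorb $W_i$ into $V$.

### 3.3 Proof of Theorem 2

Fix a prior and $\kappa\in(0,1/4]$. Put $\lambda=1+\kappa$, so that $\lambda^3\le2$. Let $\bar x_t$ be the mean of the distribution $\mu_t$ from Lemma 6. The learner plays the point that Lemma 5 associates with $\bar x_t$.

Choose an affine $\ell_t\le f_t$ with $\ell_t(\bar x_t)=f_t(\bar x_t)$, and put $\varphi_t=\ell_t-p_t$. Then
$$(\varphi_t)_+\le q_t,\qquad f_t(\bar x_t)=\mu_t(p_t)+\mu_t(\varphi_t),\qquad p_{t-1}(\bar x_t)\le\mu_t(p_{t-1}).$$
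By Lemmas 5 and 6, the expected alternating regret is at most
$$\mathcal O(Ld/\kappa)+\sum_{t=1}^T\mathbb E\big[\mu_t(\varphi_t)-2\pi_t(q_t)\big].\tag{2}$$

For each $u\in\mathcal U$, fix a representation $u=\sum_{i=0}^dW_i(u)v_i$ as in the definition of $\mathcal U$, with $W_0(u)$ the largest weight. Partition $\mathcal U$ into at most $n^{d+1}$ classes according to the tuple of vertices $(v_0,\dots,v_d)$. On a class $Q$,
$$\varphi_t=(1-p_t)-\sum_{i=0}^d\big(1-\ell_t(v_i)\big)W_i.$$
This comes from a test with $V(u)=u$, $N_0=d+1$, and $N_1=\dots=N_d=N$. In particular, $\mathcal L\le d\log^*T+\mathcal O_d(1)$.

Write $\pi=\pi_{t-1}$ and $\pi'=\pi_t$. Since $1-\kappa\ge\lambda/2$, we have $\mu_t(\varphi_t)\le\lambda\pi(\chi(\varphi_t))$. Since $\chi(\varphi_t)\le1$, we also have
$$\pi(\chi(\varphi_t))\le\sum_Q(\pi(Q)-\lambda\pi'(Q))_++\lambda\sum_Q\pi'(Q)\big[\lambda\pi'_Q(q_t)+\mathrm{Def}(\pi_Q,\pi'_Q)\big].$$
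In (2), the term $\pi'(q_t)$ now has coefficient $\lambda^3-2\le0$. By Lemmas 1 and 8, the sum in (2) is at most
$$\lambda^2(\lambda+\kappa)\,d\log^*T+\mathcal O_{d,\kappa}(\log n).$$
Take $\kappa$ small, apply Lemma 4, and double the bound to return to losses in $[-1,1]$. ∎

## 4 Alternating Regret Lower Bounds

**Theorem 9.** Every compact convex set $\mathcal X\subseteq\mathbb R^d$ with more than one point satisfies
$$\mathcal R_T(\mathcal X)\ge2\log^*T-12.$$
Every $d$-dimensional polytope satisfies $\mathcal R_T(\mathcal X)\ge2d\log^*T-C_{\mathcal X}$, where $C_{\mathcal X}$ does not depend on $T$.

For intuition, suppose the comparator could lie at any of $k$ consecutive dyadic scales near $0$. Repeating the loss $x\mapsto x$ rules out these scales one by one, from the top. To keep its cost small, the learner must at some point play about $\log k$ scales below the current top. A steep hinge then charges it almost $1$ and leaves about $\log k$ scales available.

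Define $M_0=1$ and $M_j=M_{j-1}\lceil\exp(j2^jM_{j-1})\rceil$.

**Lemma 10.** Let $K,D\ge1$ be integers. Against any deterministic learner on $[0,1]$, there are at most $DM_K+K$ convex losses with values in $[0,1]$, and a point $u\in[1/(DM_K),1/D]$, such that
$$\sum_tf_t(x_t)\ge K-1,\qquad\sum_tf_t(u)\le1.$$

*Proof.* The adversary keeps a counter $m$, initially $D$, and a candidate $u$, initially $1/(DM_K)$. It runs stages $j=K,\dots,1$. Let $m_j$ be the counter at the start of stage $j$; at that time $u=1/(m_jM_j)$. In each round of stage $j$, it acts as follows.

- If $x_t\ge2^{-j}/(mM_{j-1})$, it plays $f_t(x)=x$ and increases $m$ by one. If now $m=m_jM_j/M_{j-1}$, the whole sequence ends.
- Otherwise, it resets $u=1/(mM_{j-1})$, plays $f_t(x)=(1-x/u)_+$, and ends the stage.

The candidate never decreases, so every hinge vanishes at its final value. Also $mu\le1$ at all times. Hence $u\le1/D$ and $m\le DM_K$, and the final candidate has total loss $(m-D)u\le1$.

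The hinge of stage $j$ costs the learner at least $1-2^{-j}$. If the sequence instead ends during stage $j$, the linear losses of that stage cost it at least
$$\frac{2^{-j}}{M_{j-1}}\log\frac{M_j}{M_{j-1}}\ge j.$$
In either case its total loss is at least $K-\sum_j2^{-j}\ge K-1$. ∎

*Proof of Theorem 9.* The losses are nonnegative, so Lemma 10 forces alternating regret at least $K-3$.

We have $M_1=8$. For $j\ge2$, we have $M_{j-1}\ge j2^j$, and thus $\log(5M_j^2)\le5M_{j-1}^2$. Since $\log^*320=3$, it follows that
$$\log^*(5M_K^2)\le K+2.\tag{3}$$

For the first claim, we may assume $K=\log^*T-3\ge1$. By (3), $M_K+K\le T$. Compose the losses of Lemma 10 for $D=1$ with an affine map from $\mathcal X$ onto $[0,1]$, and pad with zero losses. After doubling, the regret is at least $2\log^*T-12$.

For a polytope, choose faces $\mathcal X=F_0\supset F_1\supset\dots\supset F_d=\{v\}$ with $\dim F_i=d-i$. Choose affine maps $s_i:\mathcal X\to[0,1]$ that vanish exactly on $F_i$, and points $v_i\in F_{i-1}\setminus F_i$. Let $c=\min_is_i(v_i)>0$ and $G=\lceil d/c\rceil$.

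For $i=1,\dots,d$ in turn, run Lemma 10 on the values $s_i(x_t)$, with $D=G(GM_K)^{d-i}$. The resulting comparators satisfy $u_{i-1}\le u_i/G$ and $u_d\le1/G$.

We claim that some $u\in\mathcal X$ has $s_i(u)=u_i$ for all $i$. For $u=v+\sum_jb_j(v_j-v)$, these equations form the triangular system
$$\sum_{j\le i}b_js_i(v_j)=u_i.$$
By induction $0\le b_i\le u_i/c$, because the terms with $j<i$ sum to at most $du_{i-1}/c\le u_i$. Also $\sum_ib_i\le du_d/c\le1$, so $u\in\mathcal X$.

The alternating regret against $u$ is at least $d(K-3)$, and at most $d((GM_K)^d+K)$ rounds are used. By (3), we can take $K=\log^*T-\mathcal O_{\mathcal X}(1)$. Doubling gives the claim. ∎

## 5 Conclusion and Open Problems

Theorems 2 and 9 show that $\mathcal R_T(\mathcal X)/\log^*T\to2d$ for every $d$-dimensional polytope. Our learner solves a very large finite game, and we have not tried to control the growth of $C_{d,\varepsilon}$ with $d$. It remains open whether an efficient algorithm attains $\mathcal O(\log^*T)$, and whether the simplex admits $\mathcal O(d\log^*T)$ uniformly in $d$ and $T\ge2$.

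## Appendix A: Omitted Details in Section 2

*Proof of Lemma 1.* **Part 1.** On the partition, $H^2\le\mathrm{KL}(\pi'\|\pi)$. The expected divergence in a round equals the expected drop in entropy, so the sum is at most $\log k$. The second claim follows because $a>\lambda b$ implies $\sqrt a-\sqrt b\ge(1-\lambda^{-1/2})\sqrt a$. For the third, orthogonality of martingale increments gives $\sum_t\mathbb E(\pi_t(Q)-\pi_{t-1}(Q))^2\le\mathbb P(U\in Q)$.

**Part 2.** Under $\mathbb P(\cdot\mid U\in Q)$, the posterior sequence is $(\pi_{t,Q})$. For $\mathcal F_t$-measurable $Z$, we have $\mathbb E[\pi_t(Q)Z]=\mathbb P(U\in Q)\,\mathbb E[Z\mid U\in Q]$. This gives the first claim.

Next, let $\tau\ge1$ be a stopping time. Conditioned on any atom of $\mathcal F_\tau$, the sequence from time $\tau$ onward is again a posterior sequence. So if $D\le1$, the rounds $t\ge\tau$ contribute at most $(1+b)\mathbb P(\tau<\infty)$. Apply this under $\mathbb P(\cdot\mid U\in Q)$ to the first $t\ge1$ with $\pi_t(Q)<\gamma$, noting that $\mathbb P(U\in Q,\tau<\infty)\le\gamma$.

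**Part 3.** Apply the same argument to the first $t\ge1$ with $\pi_t(S)\ge\alpha$. Here $\mathbb P(\tau<\infty)\le\mathbb P(U\in S)/\alpha$. ∎

## Appendix B: Omitted Details in Section 3

### B.1 Proof of Lemma 4

By Carathéodory's theorem, any $x\in\mathcal X$ is a convex combination of $d+1$ vertices. Multiply the weights by $1-1/T$ and round them up to multiples of $1/N$. Their sum is at most $1$; add the remainder to one of them. This gives $u\in\mathcal U$ of the form $(1-1/T)x+x'/T$ with $x'\in\mathcal X$. By (1), $f(u)\le f(x)+1/T$ for every loss $f$.

Each loss agrees on $\mathcal U$ with the lower convex envelope of its values on $\mathcal U$, which is a maximum of finitely many affine functions. So there is a finite family $\mathcal G$ of such maxima that approximates every loss to within $1/T$ on $\mathcal U$.

Consider the finite zero-sum game in which the learner picks maps $\mathcal G^{t-1}\to\mathcal U$ for $t\le T+1$, the adversary picks an element of $\mathcal G^T\times\mathcal U$, and the payoff is the alternating regret. By the hypothesis and the rounding above, every mixed adversary has a response with payoff at most $b+2$. By von Neumann's theorem, one mixed learner guarantees $b+2$.

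In the original problem, give this mixed learner approximations from $\mathcal G$ of the observed losses, and play its mean decision. By Jensen's inequality, taking the mean costs nothing. Approximating the losses costs at most $4$, and rounding the comparator costs at most $2$. ∎

### B.2 Proof of Lemma 6

By scaling, assume $L=1$. Put $\rho_k=2^{-k}$ and $w_k=\kappa2^{k/2}/8$ for $k\ge0$, so that $\sum_kw_k\rho_k\le\kappa/2\le1/2$.

Fix $t$, and write $\pi=\pi_{t-1}$ and $\pi'=\pi_t$, with $\pi_{T+1}=\pi_T$. We work on the support of $\pi$, which contains that of $\pi'$. Let $E_k$ and $E'_k$ denote conditional expectation given the level-$k$ cube, under $\pi$ and $\pi'$ respectively. For large $k$ they are the identity. With $\|\cdot\|_\pi$ the $L^2(\pi)$ norm, define
$$\sigma_k(\psi)=\|\psi-E_k\psi\|_\pi,\qquad\Theta(\psi)=\sum_kw_k(\psi-E_k\psi)^2,\qquad\mathcal V_\pi(\psi)=\pi(\Theta(\psi)).$$
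Let $H_k^2$ be the quantity in Lemma 1 for the level-$k$ cubes, and let $I=\sum_{k\ge0}H_{k+1}^2/w_k$. By that lemma, $I$ has budget $\sum_k(k+1)d\log2/w_k=\mathcal O(d/\kappa)$.

Set
$$\mu_t=\pi\cdot\Big(1-2\sum_kw_k(p_{t-1}-E_kp_{t-1})\Big).$$
This is a distribution within the required factors of $\pi$. Put $g=p_{t-1}+p_t$. Polarization gives
$$\mu_t(g)=\pi(g)-\mathcal V_\pi(g)+\mathcal V_\pi(p_t)-\mathcal V_\pi(p_{t-1}).$$
The bias–variance identity gives
$$\mathcal V_\pi(p_t)=\mathcal V_{\pi'}(p_t)+(\pi-\pi')(\Theta(p_t))+Z,\qquad Z=\sum_kw_k\|E_k'p_t-E_kp_t\|_{\pi'}^2.$$
The differences $\mathcal V_{\pi_t}(p_t)-\mathcal V_{\pi_{t-1}}(p_{t-1})$ sum to zero. Also $\mathbb E g(U)=\mathbb E\pi'(g)$, and $\mathbb E(\pi-\pi')(\Theta(p_{t-1}))=0$ because $\Theta(p_{t-1})$ is $\mathcal F_{t-1}$-measurable. With $G=g+\Theta(p_t)-\Theta(p_{t-1})$, it therefore suffices to prove
$$(\pi-\pi')(G)\le\mathcal V_\pi(g)+12I,\qquad Z\le4I.\tag{4}$$

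**The first inequality.** Write $G=g+\sum_kw_kA_kB_k$, where $A_k=g-E_kg$ and $B_k=(\mathrm{id}-E_k)(p_t-p_{t-1})$. Both factors are at most $2\rho_k$ in absolute value. On a level-$j$ cube, $A_kB_k$ varies by at most $8\rho_j\rho_k$. Hence $G$ varies there by at most $6\rho_j$.

For $j\ge k$ we have $A_kB_k-(E_jA_k)(E_jB_k)=A_jB_k+(E_jA_k)B_j$. For $j<k$ we use $\|A_kB_k\|_\pi\le2\rho_k\sigma_k(g)$. In both cases,
$$\sigma_j(A_kB_k)\le2\rho_k\sigma_j(g)+2\sqrt{\rho_j\rho_k}\,\sigma_k(g).$$
By Cauchy–Schwarz, $\sigma_j(G)\le2\sigma_j(g)+\sqrt{2\rho_j\mathcal V_\pi(g)}$. Therefore $\mathcal V_\pi(G)\le9\mathcal V_\pi(g)$.

If $\psi$ is constant on level-$j$ cubes, the identity $b-a=2\sqrt a(\sqrt b-\sqrt a)+(\sqrt b-\sqrt a)^2$ gives
$$|(\pi-\pi')(\psi)|\le2H_j\|\psi\|_\pi+H_j^2\|\psi\|_\infty.$$
Apply this to each $E_{j+1}G-E_jG$ and sum:
$$(\pi-\pi')(G)\le\sum_j\big(2H_{j+1}\sigma_j(G)+6\rho_jH_{j+1}^2\big)\le6\sqrt{I\,\mathcal V_\pi(g)}+3I\le\mathcal V_\pi(g)+12I.$$

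**The second inequality.** On a level-$k$ cube $Q$ with $\pi'(Q)>0$,
$$E_k'p_t-E_kp_t=\sum_{j\ge k}(\pi'_Q-\pi_Q)(E_{j+1}p_t-E_jp_t).$$
Let $H_{j+1}(Q)^2$ be the part of $H_{j+1}^2$ that comes from subcubes of $Q$. For nonzero Euclidean vectors, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Apply this to the square roots of the masses. It shows that, at level $j+1$, the $\ell_1$ distance between $\pi'_Q$ and $\pi_Q$ is at most $4H_{j+1}(Q)/\sqrt{\pi'(Q)}$.

Since $|E_{j+1}p_t-E_jp_t|\le\rho_j$, Minkowski's inequality and Cauchy–Schwarz give
$$\|E'_kp_t-E_kp_t\|_{\pi'}\le4\sum_{j\ge k}\rho_jH_{j+1}\le4\sqrt{I\rho_k/2}.$$
Thus $Z\le8I\sum_kw_k\rho_k\le4I$, which completes (4). ∎

### B.3 Proof of Lemma 8

Given $\beta,\Lambda>0$, a test, and $\pi'$, let $B$ be the union of those sets $\{a_iW_i>\Lambda\}$ that have $\pi'$-mass at least $\beta$. Let $\varphi^B=\max\{\varphi_+,\mathbf 1_B\}$, and define
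$$\mathrm{Def}_{\beta,\Lambda}(\pi,\pi')=\sup_{(g,a)}\big[\pi(\chi(\varphi))-\lambda\pi'(\varphi^B)\big]_+\in[0,1].$$
We prove the lemma together with the following claim, by induction on $r$ and for all $m,L,\lambda$.

**Claim.** For every $\varepsilon>0$ there is $\beta>0$ such that, for every $\Lambda>0$, the function $\mathrm{Def}_{\beta,\Lambda}$ has budget $\varepsilon\mathcal L+C$. Here $\beta$ depends only on $m,r,L,\lambda,\varepsilon$, and $C$ depends only on these and $\Lambda$.

The function $\chi$ is increasing and positively homogeneous, and
$$\chi(h-s)\le h-s/2\qquad(h,s\ge0).\tag{5}$$

**The claim implies the lemma for the same $r$.** If $\pi(\chi(\varphi))>0$, then (5) gives $a_i\pi(W_i)<2$ for all $i$. Hence $\{a_iW_i>\Lambda\}\subseteq\{W_i>(\Lambda/2)\pi(W_i)\}$, and
$$\mathrm{Def}\le\mathrm{Def}_{\beta,\Lambda}+\lambda\sum_iJ^{W_i}_{\beta,\Lambda/2}.$$
Choose $\beta$ by the claim and then $\Lambda$ by Lemma 7, each with a sufficiently small error parameter. Finally use $\log^*(\Lambda N_i)\le\log^*N_i+\mathcal O_\Lambda(1)$.

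We now prove the claim for $r$, assuming both statements for $r-1$. When $r=0$, all sums over $i$ below are empty and no hypothesis is needed.

**Step 1: parameters and subproblems.** Put $\lambda'=\sqrt\lambda$. Choose a power of two $\alpha<1/(3r+2)$ with
$$\lambda'(1-3r\alpha)(1-(2r+1)\alpha)\ge1.\tag{6}$$
Choose a power of two $M\ge4/\alpha$ such that Lemma 7 applies with $(\beta,\varepsilon,\Lambda)=(\alpha,1,M/2)$. Step 4 will fix three more parameters $k_0,\gamma,\varepsilon'$, independently of $\Lambda$.

A *level-$k$ cell* is the nonempty preimage under $V$ of a level-$k$ cube. For a cell $Q$, an index $i$, and $z\in2^{\mathbb Z}$, define a subproblem on $Q$ as follows.

- Its map into $[0,1]^{m+1}$ consists of $V$, with the cube rescaled to $[0,1]^m$, and $\min\{W_i/z,1\}$.
- It keeps the $r-1$ functions $W_l$ with $l\ne i$.
- Its parameters $(L,\lambda)$ are $(3,\lambda')$.

Write $\mathrm{Def}^{Q,i,z}$ for its deficit. Let $\beta'$ be given by the claim for these subproblems and $\varepsilon'$, with $\beta'=1$ if $r=0$. Set $\beta=\gamma\min\{\alpha,\beta'\}$. Given $\Lambda$, choose a power of two $M'\ge\max\{M,2^{k_0}\Lambda\}$.

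Let $S_{i,z}=\{\alpha z<W_i\le Mz\}$. For distributions $\nu,\nu'$ on $Q$, define the following functions of $(\nu,\nu')$:
$$X_Q=\min\Big\{1,\ \sum_{i,z}\mathbf 1\{\nu'(S_{i,z})\ge\alpha\}\,\mathrm{Def}^{Q,i,z}+\frac1\alpha\sum_iJ^{W_i}_{\alpha,M/2}\Big\},$$
$$Y_Q=\sum_{i,z}\mathbf 1\{\nu'(S_{i,z})\ge\alpha\}\,\mathrm{Def}^{Q,i,z}_{\beta',M'}+\frac{4\log_2M'}{\alpha^2}\sum_{i,z}\big[(\nu'-\nu)(z<W_i\le2z)\big]^2.$$
Each point lies in at most $r\log_2(M/\alpha)$ of the sets $S_{i,z}$. By parts 1 and 3 of Lemma 1, Lemma 7, and the induction hypothesis,
$$X_Q\text{ has budget }C_1(\mathcal L+1),\qquad Y_Q\text{ has budget }C_1\varepsilon'\mathcal L+C_2.\tag{7}$$
The constant $C_1$ depends only on $m,r,\lambda$. The constant $C_2$ may also depend on $\varepsilon'$ and $M'$.

**Step 2: selecting cells.** Fix a test. Select the maximal dyadic cubes whose cell $Q$, of level $k$, satisfies $\max_Qg\ge L2^{-k}/\alpha$. The selected cells are disjoint and cover $\{g>0\}$. The root is not selected, because $g\le1$. For a selected cell, put $h=\max_Qg\le1$. Maximality and the Lipschitz condition give
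$$L2^{-k}/\alpha\le h\le h_k:=2L2^{-k}/\alpha,\qquad g\ge(1-\alpha)h\ \text{ on }Q.$$

**Step 3: the bound on one cell.** Let $Q$ be selected, with $\pi(Q),\pi'(Q)>0$, and put $\nu=\pi_Q$ and $\nu'=\pi'_Q$. We show that
$$\nu(\chi(\varphi))\le\lambda'\nu'(\varphi_+)+hX_Q,\tag{8}$$
and that, if $k\le k_0$ and $\pi'(Q)\ge\gamma$,
$$\nu(\chi(\varphi))\le\lambda'\nu'(\varphi^B)+hY_Q.\tag{9}$$
In the setting of (9), note that $hM'\ge\Lambda$.

The left side is at most $h$, and we may assume it is positive. Indices with $a_i=0$ can be ignored in the case distinction below. For every other $i$, let $z_i$ be the power of two with $h\le a_iz_i<2h$. By (5), $\nu(W_i)<2z_i$.

*Case 1: $\nu'(S_{i,z_i})\ge\alpha$ for some $i$.* In the subproblem $(Q,i,z_i)$, take
$$\tilde g=\big(g-a_i\min\{W_i,z_i\}\big)/h,\qquad\tilde a_l=a_l/h\quad(l\ne i).$$
This is a test, since $\tilde g\le1$ and its Lipschitz constant is at most $\alpha+2\le3$. On $Q$ we have $\varphi\le h\tilde\varphi$. We also have $\varphi_+=h\tilde\varphi_+$, because both sides vanish when $W_i>z_i$. This proves (8).

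For (9), let $\tilde B$ be the set associated with this test and the parameters $(\beta',M')$. Then $\tilde B\subseteq B$, because $hM'\ge\Lambda$ and $\gamma\beta'\ge\beta$. Hence $h\tilde\varphi^{\tilde B}\le\varphi^B$, which proves (9).

*Case 2: $\nu'(S_{i,z_i})<\alpha$ for all $i$.* Call a point of $Q$ *low* if $W_i\le\alpha z_i$ for all $i$. At low points, $\varphi\ge(1-(2r+1)\alpha)h$.

For (8), suppose first that $\nu'(W_i>Mz_i)\ge\alpha$ for some $i$. Then $J^{W_i}_{\alpha,M/2}\ge\alpha$, so $X_Q=1$ and (8) holds. Otherwise the low points have $\nu'$-mass at least $1-2r\alpha$, and (6) gives $h\le\lambda'\nu'(\varphi_+)$.

For (9), suppose first that $\nu'(Mz_i<W_i\le M'z_i)\ge\alpha$ for some $i$. By Markov's inequality, this set has $\nu$-mass at most $2/M\le\alpha/2$. It is a union of at most $\log_2M'$ sets $\{z<W_i\le2z\}$. Cauchy–Schwarz gives $Y_Q\ge1$, so (9) holds.

Otherwise, observe that each set $\{W_i>M'z_i\}$ is contained in $\{a_iW_i>\Lambda\}$. Since $\gamma\alpha\ge\beta$, it either has $\nu'$-mass below $\alpha$ or lies in $B$. So the points that are low or in $B$ have $\nu'$-mass at least $1-3r\alpha$. Now (6) gives $h\le\lambda'\nu'(\varphi^B)$, which proves (9).

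**Step 4: summing over cells.** Outside the selected cells, $\chi(\varphi)\le0$. On a selected cell,
$$\pi(Q)\,\nu(\chi(\varphi))\le h\,(\pi(Q)-\lambda'\pi'(Q))_++\lambda'\pi'(Q)\,[\nu(\chi(\varphi))]_+.$$
Let $Z_Q=Y_Q$ if $k\le k_0$ and $\pi'(Q)\ge\gamma$, and let $Z_Q=X_Q$ otherwise. Apply (8) or (9), and then extend the sum to all cells. This gives a bound that does not depend on the test:
$$\mathrm{Def}_{\beta,\Lambda}\le\sum_{k\ge1}h_k\sum_{Q\text{ of level }k}\Big[(\pi(Q)-\lambda'\pi'(Q))_++\lambda'\pi'(Q)Z_Q\Big].$$

By part 1 of Lemma 1, the first terms have constant budget, since $\sum_kkh_k<\infty$. By part 2 and (7), the remaining terms have budget at most a constant plus
$$\lambda'C_1\Big(\sum_{k>k_0}h_k+\gamma\sum_{k\le k_0}2^{km}h_k+\varepsilon'\sum_kh_k\Big)\mathcal L.$$
Choose $k_0$ large, and then $\gamma$ and $\varepsilon'$ small, so that this is at most $\varepsilon\mathcal L$. None of these choices depends on $\Lambda$, so neither does $\beta$. This proves the claim and completes the induction. ∎
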